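\documentclass[11pt]{article}
\usepackage{amsmath, amsthm, amssymb}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\minrank}{minrank}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}

\title{The Lov\'asz number and rank over every field}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Lov\'asz number $\vartheta(G)$ and the minrank of $G$ over a field are both upper bounds on the Shannon capacity of a graph $G$. Linz used $L$-systems to construct, for each prime $p$ and each $\epsilon>0$, graphs on $N$ vertices whose Lov\'asz number exceeds their minrank over $\F_p$ by a factor $\Omega(N^{1-\epsilon})$. These graphs depend on $p$, and in characteristic zero their ratio stays bounded.

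We replace the set $L$ by an arbitrary family of difference sets of words of a fixed length, and determine the orders of magnitude of both bounds. It follows that Linz's exponent is optimal for his word length. We then construct, for every large $N$, one explicit graph on $N$ vertices with $\vartheta(G)=N^{1-o(1)}$ whose adjacency matrix $A$ satisfies $\operatorname{rank}(A+I)=N^{o(1)}$ over every field. Its Lov\'asz number also exceeds its entanglement-assisted Shannon capacity and its inertia bound by a factor $N^{1-o(1)}$. The exponent $1$ is best possible in each case.
\end{abstract}

\section{Introduction}

We write $[k]=\{1,\ldots,k\}$, and $D-i$ for $D\setminus\{i\}$. Logarithms are to base $2$, the identity and all-ones matrices are $I$ and $J$, and $G^c$ is the complement of a graph $G$. The \emph{difference set} of two words $x,y\in[n]^k$ is $D(x,y)=\{i:x_i\ne y_i\}$. A \emph{pattern} on $[k]$ is a family $\cL$ of nonempty subsets of $[k]$, and $\cL^C$ is the family of the remaining nonempty subsets.

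\begin{definition}
Let $n\ge2$ and $k\ge 1$, and let $\cL$ be a pattern on $[k]$. The \emph{pattern graph} $H(n,k,\cL)$ has vertex set $[n]^k$, and distinct words $x,y$ are adjacent when $D(x,y)\notin\cL$.
\end{definition}

These graphs are also known as NEPS of complete graphs. The complement of $H(n,k,\cL)$ is $H(n,k,\cL^C)$. For $L\subseteq\{0,\ldots,k-1\}$, the generalized Johnson graph $G(n,k,L)$ joins two distinct $k$-subsets of $[n]$ when the size of their intersection is not in $L$; its independent sets are the $L$-systems. The transversals of $k$ disjoint sets of size $\lfloor n/k\rfloor$ induce in it a copy of $H(\lfloor n/k\rfloor,k,\cL_L)$, where $\cL_L=\{D:k-|D|\in L\}$. Thus $L$-systems correspond to the symmetric patterns.

The Shannon capacity $c(G)$ is at most the Lov\'asz number $\vartheta(G)$ \cite{Lov}, and at most $\minrank_\F(G)$ for every field $\F$ \cite{Hae}. We ask how far apart these two bounds can be on a graph with $N$ vertices. For each prime $p$, Lubetzky and Stav~\cite{LS} obtained a ratio $N^{1/2-o(1)}$ over $\F_p$, in either direction. Haviv~\cite{Hav} obtained graphs with bounded Lov\'asz number and polynomially large minrank over $\F_p$. Linz~\cite{Linz} found the leading term of $\vartheta(G(n,k,L))$ for fixed $k$ and $L$, which has order $n^{|L|}$. He then took a power $q$ of $p$, set $k=q^2-1$, and forbade the intersection sizes congruent to $-1$ modulo $q$. This gives
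\begin{equation}\label{eq:linz}
\vartheta(G)/\minrank_{\F_p}(G)=\Omega\bigl(N^{1-\frac{2}{q+1}}\bigr).
\end{equation}
All three constructions depend on divisibility by $p$. We show that the exponent in \eqref{eq:linz} cannot be improved for this $k$, but that the dependence on the characteristic can be removed entirely.

Our first result extends Linz's order of magnitude to all patterns. The exponent $|L|$ is replaced by the value of a game in which elements are deleted from a set one at a time. One player moves when the current set lies in $\cL$, and wants to make few moves. The other player moves in the remaining positions, and has the opposite aim. Formally, put $s_\cL(\emptyset)=0$, and for nonempty $D\subseteq[k]$ put
\begin{equation}\label{eq:game}
s_\cL(D)=\begin{cases}1+\min_{i\in D}s_\cL(D-i),&D\in\cL,\\ \max_{i\in D}s_\cL(D-i),&D\notin\cL.\end{cases}
\end{equation}
Let $s(\cL)=s_\cL([k])$. Clearly $s(\cL_L)=|L|$.

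Identifying sets with their indicator vectors, we view a function $p:2^{[k]}\to\F$ as a multilinear polynomial in $z_1,\ldots,z_k$. Let $d_\F(\cL)$ be the least degree of such a polynomial which vanishes on $\cL$ and not at $\emptyset$. We write $\sigma(G)\le\vartheta(G)$ for Schrijver's variant of the Lov\'asz number.

\begin{theorem}\label{thm:order}
Let $H=H(n,k,\cL)$ be a pattern graph and let $\F$ be a field. Then:
\begin{enumerate}
\item $(k+1)^{-k}\,n^{s(\cL)}\le\sigma(H)\le\vartheta(H)\le(k+1)^k\,n^{s(\cL)}$.
\item $2^{-k}\,n^{d_\F(\cL)}\le\minrank_\F(H)\le2^k\,n^{d_\F(\cL)}$.
\end{enumerate}
\end{theorem}

Comparing the two exponents gives two limits on the construction behind \eqref{eq:linz}.

\begin{corollary}\label{cor:limit}
Fix $k$ and let $n\to\infty$. Let $G$ be $H(n,k,\cL)$ or $G(n,k,L)$, and let $N=|V(G)|$. Then for every field $\F$,
\[\vartheta(G)/\minrank_\F(G)=O_k\Bigl(N^{1-\frac{2}{\sqrt{k+1}+1}}\Bigr).\]
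If $G=G(n,k,L)$ and the characteristic of $\F$ is zero or greater than $k$, then the ratio is $O_k(1)$.
\end{corollary}

For $k=q^2-1$ the first bound matches \eqref{eq:linz}. The second bound, which also follows from the usual polynomial method (see \cite[Proposition 4.3]{Hav}), is special to symmetric patterns. For instance, $\cL=\{\{1\},\{2\},\{1,2,3\}\}$ has $s(\cL)=2$, while the polynomial $1-z_1-z_2+z_3$ shows that $d_\F(\cL)=1$ over every field.

Our main result is that asymmetric patterns give a nearly maximal gap over all fields at once, even when the matrix in the Haemers bound is prescribed. Let $A_G$ be the adjacency matrix of $G$, and let $\rk(G)$ be the real rank of $A_G+I$. The rank of an integer matrix over any field is at most its real rank, so $\minrank_\F(G)\le\rk(G)$ for every $\F$. Beniamini, Linial and Shraibman~\cite[Open Problem 8.2]{BLS} asked how $\rk(G)$ is related to $\vartheta(G)$. Lu, Wu and Zhou~\cite{LWZ} recently constructed triangle-free graphs with $\vartheta(G)/\rk(G)=\Theta(N^{1/8})$.

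\begin{theorem}\label{thm:main}
For every sufficiently large $N$, there is an explicit graph $G$ on $N$ vertices such that
\[\rk(G)\le2^{(\log N)^{0.99}},\qquad \vartheta(G^c)\le2^{(\log N)^{0.99}},\qquad \vartheta(G)\ge\sigma(G)\ge N/2^{(\log N)^{0.99}}.\]
\end{theorem}

Here explicit means that adjacency can be decided in time polynomial in $\log N$.

For the independence number alone, the randomized construction of Feige~\cite{Fei} gives the larger ratio $\vartheta/\alpha\ge N/2^{O(\sqrt{\log N})}$. A bound on the real rank, however, controls several parameters which can be much larger than $\alpha$.

One of them is the entanglement-assisted Shannon capacity $c_*(G)$, defined in Section~3 together with the entangled chromatic number $\chi_*(G)\le\chi(G)$. It satisfies $c(G)\le c_*(G)\le\vartheta(G)$ \cite{Bei,DSW}, and it can exceed the minrank over a finite field~\cite{LMMOR}. Whether $c_*(G)$ always equals $\vartheta(G)$ was a long-standing question, which Li~\cite{Li} has just answered negatively using certain strongly regular graphs.

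Another is the inertia bound $n_{\ge0}(A_G)$, the number of nonnegative eigenvalues of $A_G$. Bishnoi asked whether it can be asymptotically better than $\vartheta(G)$, and Ihringer~\cite{Ihr} found a ratio $\Omega(N^{1/4})$. For the weighted inertia bound, Tang, Zhang and Elphick~\cite{TZE} used Linz's analysis of the case $|L|=1$ to find graphs on $2^{\Theta(k\log k)}$ vertices with inertia at most $k^3+1$ and Lov\'asz number at least $2^k$.

\begin{theorem}\label{thm:gaps}
For sufficiently large $N$ and the graph $G$ of Theorem~\ref{thm:main}, each of the following ratios is at least $N/2^{(\log N)^{0.99}}$:
\begin{enumerate}
\item $\vartheta(G)/\minrank_\F(G)$ and $\minrank_\F(G^c)/\vartheta(G^c)$, for every field $\F$;
\item $\vartheta(G)/c_*(G)$;
\item $\chi_*(G)/\vartheta(G^c)$;
\item $\vartheta(G)/n_{\ge0}(A_G)$.
\end{enumerate}
\end{theorem}

All of these parameters lie between $1$ and $N$, so the bounds are optimal up to a factor $N^{o(1)}$. Parts 1--3 imply both gap theorems of Linz \cite[Theorems 1.6 and 4.1]{Linz}. To our knowledge, no ratio $N^{1-\epsilon}$ with arbitrarily small $\epsilon$ was known for part 1 in characteristic zero, or for parts 2--4.

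The construction builds on two ideas from work on the log-rank conjecture. Razborov~\cite{Raz} used a pattern graph of low rank to separate rank from chromatic number; see \cite{EKPS} for a recent application of such graphs to inertia. Nisan and Wigderson~\cite{NW} obtained low rank by repeatedly composing a Boolean function of less than full degree. Our difficulty is that $s(\cL)$ must stay close to $k$ while the degree falls. We achieve this with a variant of the Horton--Strahler number of a tree, defined using the cuts of $K_4$. Section~2 treats the Lov\'asz number, Section~3 treats the rank bounds, and Section~4 contains the construction.

\section{The Lov\'asz number of pattern graphs}

\subsection{Background on the Lov\'asz number}

\begin{definition}[\cite{Lov,Sch}]
The \emph{Lov\'asz number} $\vartheta(G)$ is the maximum of $\sum_{x,y}B_{xy}$ over real positive semidefinite matrices $B$ indexed by $V(G)$ which have trace $1$ and vanish on the edges of $G$. If $B$ is also required to have nonnegative entries, the maximum is $\sigma(G)$.
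\end{definition}

We use the following standard certificate. Its hypotheses pass to induced subgraphs, with the same $\theta$.

\begin{lemma}\label{lem:cert}
Let $G$ have $N$ vertices. Suppose that $F$ is a symmetric matrix with nonnegative entries which vanishes on the edges of $G$, has diagonal entries at most $\theta$, and satisfies $F-J\succeq0$. Then $\vartheta(G^c)\le\theta$ and $\sigma(G)\ge N/\theta$.
\end{lemma}

\begin{proof}
If $B$ is feasible for $\vartheta(G^c)$, then $B_{xy}F_{xy}=0$ for $x\ne y$, so $\tr(BJ)\le\tr(BF)\le\theta$. The matrix $F/\tr F$ is feasible for $\sigma(G)$. The entries of $F$ sum to at least $N^2$, and $\tr F\le N\theta$.
\end{proof}

\subsection{Constructing a certificate from the game}

As in \cite{Linz}, we prove a one-sided estimate for every pattern, and obtain the other side by taking complements. We first record two properties of the game.

\begin{lemma}\label{lem:game}
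For every pattern $\cL$ and every $D\subseteq[k]$:
\begin{enumerate}
\item $0\le s_\cL(D)-s_\cL(D-i)\le1$ for all $i\in D$. In particular, $s_\cL$ is monotone under inclusion.
\item $s_\cL(D)+s_{\cL^C}(D)=|D|$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use induction on $|D|$, the empty set being trivial. Let $m$ and $M$ be the least and greatest values of $s_\cL(D-i)$ for $i\in D$. For distinct $i,i'\in D$, both $s_\cL(D-i)$ and $s_\cL(D-i')$ exceed $s_\cL(D-i-i')$ by $0$ or $1$. Hence $M\le m+1$. Since $s_\cL(D)$ is $M$ or $m+1$, we have $M\le s_\cL(D)\le m+1$, which is the first part.

For the second part, we may assume by symmetry that $D\in\cL$. Then
\[s_{\cL^C}(D)=\max_{i\in D}\bigl(|D|-1-s_\cL(D-i)\bigr)=|D|-s_\cL(D).\qedhere\]
\end{proof}

\begin{lemma}\label{lem:kernel}
For every pattern $\cL$ on $[k]$ and every $n\ge2$, there is a function $f:2^{[k]}\to[0,\infty)$ such that $f$ vanishes on $\cL$,
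\[f(\emptyset)\le(k+1)^kn^{s(\cL)},\]
and the matrix $F=\bigl(f(D(x,y))\bigr)_{x,y\in[n]^k}$ satisfies $F-J\succeq0$.
\end{lemma}

\begin{proof}
Call a function $g$ on $2^{[k]}$ \emph{admissible} if the matrix $\bigl(g(D(x,y))\bigr)_{x,y}$ is positive semidefinite. For $B\subseteq[k]$, let $\psi_B(D)=\ind[D\subseteq B]$. Its matrix is a tensor product with factor $J$ in the coordinates of $B$ and factor $I$ elsewhere, so $\psi_B$ is admissible.

For each $B\in\cL$, use \eqref{eq:game} to choose $i_B\in B$ with $s_\cL(B-i_B)=s_\cL(B)-1$, and define
\[\phi_B(D)=n\psi_{B-i_B}(D)-\psi_B(D)=\begin{cases}n-1,&D\subseteq B-i_B,\\-1,&i_B\in D\subseteq B,\\0,&D\not\subseteq B.\end{cases}\]
The matrix of $\phi_B$ is that of $\psi_B$ with the factor in coordinate $i_B$ replaced by $nI-J\succeq0$. Hence $\phi_B$ is also admissible.

We start from the constant function $1$ and correct its values one set at a time. In order of decreasing $|B|$, define
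\[R_B=1+\sum_{B'\supsetneq B}g_{B'}(B)\]
and, if $B\ne\emptyset$,
\[g_B=\begin{cases}|R_B|\,\psi_B,&R_B<0,\\R_B\,\phi_B,&R_B\ge0\text{ and }B\in\cL,\\0,&\text{otherwise.}\end{cases}\]
Let $f=1+\sum_{B\ne\emptyset}g_B$. Every $g_B$ is admissible, so $F-J\succeq0$, and in particular $f(\emptyset)=R_\emptyset\ge1$. Since $g_B$ is supported on the subsets of $B$, we have $f(B)=R_B+g_B(B)$ for nonempty $B$. This is $0$ in the first two cases and $R_B\ge0$ in the third. Thus $f$ is nonnegative and vanishes on $\cL$.

It remains to bound $R_\emptyset$. For $D\subsetneq B$ we have
\[|g_B(D)|\le|R_B|\,n^{s_\cL(B)-s_\cL(D)}.\]
Indeed, the exponent is nonnegative by Lemma~\ref{lem:game}. The value $n-1$ occurs only when $D\subseteq B-i_B$, and then the exponent is at least $1$. The numbers $r_D=|R_D|\,n^{s_\cL(D)-s(\cL)}$ therefore satisfy
\[r_D\le1+\sum_{B\supsetneq D}r_B.\]
We show by induction on $m=k-|D|$ that $r_D\le(m+1)^m$. This holds for $m=0$. For $m\ge1$,
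\[r_D\le1+\sum_{t=0}^{m-1}\binom mt(t+1)^t\le m^m+\sum_{t=0}^{m-1}\binom mtm^t=(m+1)^m.\]
The case $D=\emptyset$ is the required bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:order}, part 1]
The matrix of Lemma~\ref{lem:kernel} vanishes on the edges of $H^c$, so Lemma~\ref{lem:cert} gives $\vartheta(H)\le(k+1)^kn^{s(\cL)}$. The corresponding matrix for $\cL^C$ vanishes on the edges of $H$. Since $s(\cL^C)=k-s(\cL)$, it gives
\[\sigma(H)\ge\frac{n^k}{(k+1)^kn^{k-s(\cL)}}=(k+1)^{-k}n^{s(\cL)}.\qedhere\]
\end{proof}

\section{The Haemers bound and the entanglement-assisted capacity}

\begin{definition}[\cite{Hae}]
The \emph{minrank} of $G$ over $\F$, written $\minrank_\F(G)$, is the least rank of a matrix $M$ over $\F$, indexed by $V(G)$, whose diagonal entries are nonzero and which has $M_{xy}=0$ for all distinct nonadjacent $x,y$.
\end{definition}

Minrank does not increase on passing to an induced subgraph. Every graph on $N$ vertices satisfies
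\begin{equation}\label{eq:peeters}
\minrank_\F(G)\cdot\minrank_\F(G^c)\ge N
\end{equation}
(see \cite{Pee}), because the entrywise product of the two matrices is an invertible diagonal matrix. We also need the usual relation between degree and rank.

\begin{lemma}\label{lem:rank}
If $p:2^{[k]}\to\F$ has degree at most $d$, then the matrix $\bigl(p(D(x,y))\bigr)_{x,y\in[n]^k}$ has rank at most $2^kn^d$.
\end{lemma}

\begin{proof}
Write $p$ as a linear combination of the products $\prod_{i\in S}(1-z_i)$ with $|S|\le d$. The matrix of such a product records whether $x$ and $y$ agree on $S$, so it has rank $n^{|S|}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:order}, part 2]
Put $d=d_\F(\cL)$. The upper bound follows from Lemma~\ref{lem:rank}. By \eqref{eq:peeters} and the upper bound for $H^c$, the lower bound will follow from $d_\F(\cL^C)\le k-d$. This is trivial if $d=0$, so let $d\ge1$.

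Every polynomial of degree less than $d$ which vanishes on $\cL$ also vanishes at $\emptyset$. By linear algebra, there is a function $w:2^{[k]}\to\F$, supported on $\cL\cup\{\emptyset\}$, such that $w(\emptyset)=1$ and $\sum_Dw(D)g(D)=0$ whenever $\deg g<d$. Let $p(D)=(-1)^{|D|}w(D)$. By M\"obius inversion, the coefficient of $\prod_{i\in S}z_i$ in $p$ is
\[(-1)^{|S|}\sum_Dw(D)\,\ind[D\subseteq S].\]
The function $\ind[D\subseteq S]$ has degree $k-|S|$, so this coefficient is zero for $|S|>k-d$. Thus $\deg p\le k-d$. Moreover, $p$ vanishes on $\cL^C$ and $p(\emptyset)=1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:limit}]
Let $d=d_\F(\cL)$, taking $\cL=\cL_L$ if $G=G(n,k,L)$. The ratio is $O_k(n^{s(\cL)-d})$. For pattern graphs this is Theorem~\ref{thm:order}. For $G(n,k,L)$, use Linz's estimate $\vartheta(G)=O_k(n^{|L|})$ \cite[Theorem 1.2]{Linz}, and bound the minrank from below on the induced copy of $H(\lfloor n/k\rfloor,k,\cL_L)$.

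Let $p$ have degree $d$, vanish on $\cL$, and be nonzero at $\emptyset$. We prove by induction on $|D|$ that
\begin{equation}\label{eq:tradeoff}
|D|+1\le(d+1)\bigl(s_{\cL^C}(D)+1\bigr).
\end{equation}
The restriction of $p$ to the subsets of $D$ is nonzero. Expand it in the variables $1-z_i$, $i\in D$, and let $S$ be an inclusion-minimal set whose monomial occurs. Then $|S|\le d$, and $D'=D\setminus S$ satisfies $p(D')\ne0$. If $D'=\emptyset$, then $|D|\le d$ and \eqref{eq:tradeoff} holds. Otherwise $D'\in\cL^C$, so some $i\in D'$ has $s_{\cL^C}(D'-i)+1=s_{\cL^C}(D')\le s_{\cL^C}(D)$. The inductive hypothesis for $D'-i$ gives $|D'|\le(d+1)s_{\cL^C}(D)$, and \eqref{eq:tradeoff} follows.

With $u=s(\cL^C)$, we obtain $(d+1)(u+1)\ge k+1$, and so $d+u\ge2\sqrt{k+1}-2$. Therefore
\[s(\cL)-d=k-u-d\le(\sqrt{k+1}-1)^2=k\Bigl(1-\frac2{\sqrt{k+1}+1}\Bigr).\]
Since $N=\Theta_k(n^k)$, this proves the first statement.

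Now let $\cL=\cL_L$, and suppose that $k!$ is invertible in $\F$. Averaging $p$ over all permutations of $[k]$ gives a polynomial of degree at most $d$ in $|D|$. It is nonzero at $0$ and has $|L|$ distinct roots. Hence $d\ge|L|=s(\cL)$.
\end{proof}

We turn to the parameters involving entanglement; see \cite{Bei,BBLPS,Li} for their operational meaning.

\begin{definition}
In this definition, $\rho$ is a positive definite complex matrix of trace $1$, of any finite size, and the other matrices are positive semidefinite.

The number $\alpha_*(G)$ is the largest $m$ for which there are $\rho$ and $\rho_i^x$ ($i\in[m]$, $x\in V(G)$) such that $\sum_x\rho_i^x=\rho$ for all $i$, and $\rho_i^x\rho_{i'}^y=0$ whenever $i\ne i'$ and $x,y$ are equal or adjacent. The \emph{entanglement-assisted Shannon capacity} is $c_*(G)=\sup_t\alpha_*(G^{\boxtimes t})^{1/t}$, where $\boxtimes$ is the strong product.

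The \emph{entangled chromatic number} $\chi_*(G)$ is the least $t$ for which there are $\rho$ and $\rho_x^a$ ($x\in V(G)$, $a\in[t]$) such that $\sum_a\rho_x^a=\rho$ for all $x$, and $\rho_x^a\rho_y^a=0$ for all $a$ and all adjacent $x,y$.
\end{definition}

The next statement is a special case of Li's bound \cite[Theorem 7]{Li}. We include a short version of Li's proof. Here $\|\cdot\|_1$ and $\|\cdot\|_2$ are the trace norm and the Frobenius norm.

\begin{theorem}[Li]\label{thm:li}
Let $S$ be a real symmetric matrix, and let $u_x$, $x\in V(G)$, be real vectors of length at most $1$. Suppose that $u_x^TSu_x=1$ for all $x$, and that $u_x^TSu_y=0$ for all distinct nonadjacent $x,y$. Then $c_*(G)\le\|S\|_1$.
\end{theorem}

\begin{proof}
The hypotheses pass to strong powers by taking tensor products, so it suffices to bound $m=\alpha_*(G)$. Put
\[\tilde S=\rho\otimes S,\qquad Y_i=\sum_x\rho^{-1/2}\rho_i^x\rho^{-1/2}\otimes u_xu_x^T.\]
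Then $0\preceq Y_i\preceq I$ and $\tr(Y_i\tilde S)=1$, and $Y_i\tilde SY_{i'}=0$ for $i\ne i'$. Let $Q_i$ be the orthogonal projection onto the range of $Y_i$, and let $P_i$ project onto the sum of the positive eigenspaces of $Q_i\tilde SQ_i$. We have $P_i\tilde SP_{i'}=0$ for $i\ne i'$, while $P_i\tilde SP_i\succeq0$ and $\tr(P_i\tilde SP_i)\ge\tr(Y_i\tilde S)=1$.

Let $P$ project onto the sum of the ranges of the $P_i$. Then $W=P\tilde SP$ is positive semidefinite, and the matrices $W^{1/2}P_i$ have pairwise orthogonal ranges. If $R_i$ projects onto the $i$th of these ranges, then
\[m\le\sum_i\tr(P_iWP_i)=\sum_i\|R_iW^{1/2}P_i\|_2^2\le\sum_i\tr(R_iW)\le\tr W\le\|\tilde S\|_1=\|S\|_1.\qedhere\]
\end{proof}

Because $A_G+I$ has bounded entries, its rank controls this trace norm.

\begin{proposition}\label{prop:ent}
Every graph $G$ on $N$ vertices satisfies $c_*(G)\le\rk(G)^{3/2}$ and $\chi_*(G)\ge N/\rk(G)^{3/2}$.
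\end{proposition}

\begin{proof}
Let $r=\rk(G)$. Write $(A_G+I)_{xy}=u_x^TSu_y$, where $S$ is a symmetric $r\times r$ matrix and the vectors $u_x$ span $\R^r$. After a change of basis, the ellipsoid of least volume containing all $\pm u_x$ is the unit ball. By John's theorem~\cite{John}, there are weights $w_x\ge0$ with $\sum_xw_xu_xu_x^T=I$ and $\sum_xw_x=r$. Hence
\[\|S\|_2^2=\sum_{x,y}w_xw_y(u_x^TSu_y)^2\le r^2,\]
and $\|S\|_1\le\sqrt r\,\|S\|_2\le r^{3/2}$. Theorem~\ref{thm:li} gives the first inequality.

Let $t=\chi_*(G)$, with matrices $\rho_x^a$. The matrices $\ind[x=y]\rho_x^a$, indexed by $x\in V(G)$ and by the vertices $(y,a)$ of $G\boxtimes K_t^c$, show that $\alpha_*(G\boxtimes K_t^c)\ge N$. Apply Theorem~\ref{thm:li} to this product, with the matrix $S\otimes I_t$ and the vectors $u_y\otimes e_a$, where $e_a$ is a standard basis vector. This gives $N\le tr^{3/2}$.
\end{proof}

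\section{Explicit constructions of large gaps between the rank and the Lov\'asz number}

By Lemmas~\ref{lem:kernel} and~\ref{lem:rank}, we need a pattern $\cL$ for which both $s(\cL^C)$ and the real degree of the indicator function of $\cL$ are much smaller than $k$.

Let $E$ be the set of six edges of $K_4$. Let $\cC$ be its family of cuts, which consists of the empty set, the four stars with three edges, and the three $4$-cycles. We use two properties of $\cC$. First, \emph{no nonempty cut properly contains another nonempty cut}. Second, the orthogonal complement of $\cC$ in $\F_2^E$ is the cycle space $\cZ$, which consists of the empty set, the four triangles, and the three $4$-cycles. Thus for $X\subseteq E$,
\begin{equation}\label{eq:cuts}
\ind[X\in\cC]=\frac18\sum_{Z\in\cZ}(-1)^{|X\cap Z|},\qquad\text{and }|Z|\le4\text{ for all }Z\in\cZ.
\end{equation}

Our set of coordinates is $E^j$, so $k=6^j$. A set $D\subseteq E^{j+1}$ has six \emph{blocks} $D_e=\{v\in E^j:(e,v)\in D\}$, and we put $\supp D=\{e:D_e\ne\emptyset\}$.

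\begin{definition}
The \emph{level} $\lambda(D)$ of a set $D\subseteq E^j$ is defined by recursion on $j$. The empty set has level $0$, and the one-point set $E^0$ has level $1$. For nonempty $D\subseteq E^{j+1}$, let $\mu=\max_e\lambda(D_e)$, and put
\[\lambda(D)=\begin{cases}\mu,&\{e:\lambda(D_e)=\mu\}\in\cC,\\\mu+1,&\text{otherwise.}\end{cases}\]
For $\ell\ge0$, let $\cL_{j,\ell}=\{D\subseteq E^j:\lambda(D)>\ell\}$.
\end{definition}

Every nonempty set has level at least $1$. If the nonempty cuts were replaced by the singletons, $\lambda(D)$ would be the Horton--Strahler number, or register function~\cite{FRV}, of the rooted tree whose leaves are the words in $D$.

The next two lemmas use one property of $\cC$ each. In both, $a\ge1$ is a real parameter.

\begin{lemma}\label{lem:degree}
For all $j,\ell\ge0$, the real-valued function $p_{j,\ell}(D)=\ind[\lambda(D)\le\ell]$ on the subsets of $E^j$ has degree at most $(4a+2)^ja^{-\ell}$.
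\end{lemma}

\begin{proof}
If $\ell=0$, the degree is at most $6^j\le(4a+2)^j$. If $j=0$ and $\ell\ge1$, the function is constant. We proceed by induction on $j$.

Let $\ell\ge1$ and $D\subseteq E^{j+1}$. Since $\emptyset\in\cC$, we have $\lambda(D)\le\ell$ exactly when all blocks have level at most $\ell$ and $\{e:\lambda(D_e)=\ell\}\in\cC$. The function $2p_{j,\ell-1}-p_{j,\ell}$ takes the values $1$, $-1$ and $0$ on sets of level less than, equal to, and greater than $\ell$, respectively. By \eqref{eq:cuts},
\[p_{j+1,\ell}(D)=\frac18\sum_{Z\in\cZ}\ \prod_{e\in Z}\bigl(2p_{j,\ell-1}(D_e)-p_{j,\ell}(D_e)\bigr)\prod_{e\notin Z}p_{j,\ell}(D_e).\]
Put $\Delta=(4a+2)^ja^{-\ell}$. A factor with $e\in Z$ has degree at most $a\Delta$, and a factor with $e\notin Z$ has degree at most $\Delta$. Since $|Z|\le4$, each summand has degree at most $(4a+2)\Delta$.
\end{proof}

To bound the value of the game, we find moves which are good for all relevant thresholds $\ell$ simultaneously.

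\begin{lemma}\label{lem:strategy}
For all $j,\ell\ge0$, we have $s(\cL_{j,\ell}^C)\le(1+5/a)^ja^{\ell-1}$.
\end{lemma}

\begin{proof}
We construct functions $h_{j,\ell}$ from the subsets of $E^j$ to the nonnegative integers with the following properties.
\begin{enumerate}
\item[(i)] $h_{j,\ell}(D)$ is nondecreasing in $D$ and in $\ell$.
\item[(ii)] $h_{j,\ell}(D)\le(1+5/a)^ja^{\ell-1}$.
\item[(iii)] Every nonempty $D$ has an element $v$ such that $h_{j,\ell}(D-v)<h_{j,\ell}(D)$ for all $\ell\ge\lambda(D)$.
\end{enumerate}
These imply $s_{\cL_{j,\ell}^C}(D)\le h_{j,\ell}(D)$ by induction on $|D|$: in the recursion \eqref{eq:game}, use (iii) if $D\in\cL_{j,\ell}^C$, and (i) otherwise. The lemma then follows from (ii).

Put $h_{j,0}=0$ for all $j$, and $h_{0,\ell}(D)=|D|$ for $\ell\ge1$. The three properties hold for $j=0$. Suppose that they hold for $j$. Choose an edge $e_C\in C$ in each nonempty cut $C$, and let $*$ be a symbol outside $E$. For $D\subseteq E^{j+1}$, let
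\[T(D)=\{*\}\cup\{e_C:C\in\cC,\ \emptyset\ne C\subseteq\supp D\}.\]
For $\ell\ge1$ and $e\in E$, define
\[g_\ell^*(D)=\sum_{e'\in E}h_{j,\ell-1}(D_{e'}),\qquad g_\ell^e(D)=h_{j,\ell}(D_e)+\sum_{e'\ne e}h_{j,\ell-1}(D_{e'}),\]
and set
\[h_{j+1,\ell}(D)=\max_{t\in T(D)}g_\ell^t(D).\]
The set $T(D)$ is nondecreasing in $D$, and each $g_\ell^t(D)$ is nonnegative and nondecreasing in $D$ and $\ell$. This gives (i). Property (ii) follows from
\[g_\ell^*(D)\le g_\ell^e(D)\le(1+5/a)^j\bigl(a^{\ell-1}+5a^{\ell-2}\bigr)=(1+5/a)^{j+1}a^{\ell-1}.\]

For (iii), let $D$ be nonempty. We choose $e\in\supp D$ as described below. We then take the element $v$ supplied by (iii) for the block $D_e$, and put $D'=D-(e,v)$. The choice of $e$ and $v$ will not depend on $\ell$. Let $\ell\ge\lambda(D)$.

\emph{Case 1: some nonempty block has level less than $\lambda(D)$.} Let $D_e$ be such a block. Both $\ell-1$ and $\ell$ are at least $\lambda(D_e)$, so $g_\ell^t(D')<g_\ell^t(D)$ for every $t\in E\cup\{*\}$. As $T(D')\subseteq T(D)$, we get $h_{j+1,\ell}(D')<h_{j+1,\ell}(D)$.

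\emph{Case 2: every nonempty block has level $\lambda(D)$.} By the definition of the level, $C=\supp D$ is a nonempty cut. It contains no other nonempty cut, so $T(D)=\{*,e_C\}$. Take $e=e_C$. Since $T(D')\subseteq\{*,e\}$, $g_\ell^*\le g_\ell^e$ and $\ell\ge\lambda(D_e)$, we get
\[h_{j+1,\ell}(D')\le g_\ell^e(D')<g_\ell^e(D)=h_{j+1,\ell}(D).\]
No block has level greater than $\lambda(D)$, so the two cases are exhaustive.
\end{proof}

We now choose the threshold so that both bounds are exponentially smaller than $6^j$.

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:gaps}]
Let $a=\sqrt{5/2}$, so that $4a+2=2(1+\sqrt{10})$ and $1+5/a=1+\sqrt{10}$. Put
\[\beta=\sqrt2\,(1+\sqrt{10})=5.886\ldots<6,\qquad\gamma=\frac{\log6}{\log(36/\beta)}=0.9894\ldots<0.99.\]
Given a large $N$, let $j$ be the least integer with $(36/\beta)^j\ge\log N$, and let $k=6^j$. Then $k\le6(\log N)^\gamma$. Let $\ell$ be the integer with $a^{\ell-1}<2^{j/2}\le a^\ell$. Lemmas~\ref{lem:degree} and~\ref{lem:strategy} give
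\begin{equation}\label{eq:both}
\deg p_{j,\ell}\le\beta^j\qquad\text{and}\qquad s(\cL_{j,\ell}^C)\le\beta^j.
\end{equation}

Let $b=\lceil(6/\beta)^j\rceil$ and $n=2^b$. Since $b\beta^j\le2k$, we have $n^{\beta^j}\le4^k$. Since $kb\ge(36/\beta)^j\ge\log N$, the graph $H(n,k,\cL_{j,\ell})$ has at least $N$ vertices. Let $G$ be its subgraph induced by the first $N$ words in lexicographic order. A word has $kb=O(\log N)$ bits, and adjacency is decided by computing the level of a difference set. Hence $G$ is explicit.

We have $(A_G+I)_{xy}=p_{j,\ell}(D(x,y))$ for all vertices $x,y$. Lemma~\ref{lem:rank} and \eqref{eq:both} therefore give
\[\rk(G)\le r:=8^k.\]
Next apply Lemma~\ref{lem:kernel} to $\cL_{j,\ell}^C$, and restrict the resulting matrix to $V(G)$. It vanishes on the edges of $G$, and by \eqref{eq:both} its diagonal entries are at most $\theta:=(4k+4)^k$. By Lemma~\ref{lem:cert},
\[\vartheta(G^c)\le\theta\qquad\text{and}\qquad\vartheta(G)\ge\sigma(G)\ge N/\theta.\]
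Moreover, $\log(\theta r^{3/2})=O(k\log k)=O\bigl((\log N)^\gamma\log\log N\bigr)$. Thus for large $N$,
\begin{equation}\label{eq:final}
\theta r^{3/2}\le2^{(\log N)^{0.99}},
\end{equation}
which proves Theorem~\ref{thm:main}.

For every field we have $\minrank_\F(G)\le r$, and so $\minrank_\F(G^c)\ge N/r$ by \eqref{eq:peeters}. Proposition~\ref{prop:ent} gives $c_*(G)\le r^{3/2}$ and $\chi_*(G)\ge N/r^{3/2}$. All but at most $r$ eigenvalues of $A_G$ equal $-1$, so $n_{\ge0}(A_G)\le r$. Each ratio in Theorem~\ref{thm:gaps} is therefore at least $N/(\theta r^{3/2})$, and \eqref{eq:final} completes the proof.
\end{proof}

The same proof allows $\vartheta(G)$ to be replaced by $\sigma(G)$ in Theorem~\ref{thm:gaps}.

We do not know the best constant that can replace $0.99$ in Theorem~\ref{thm:main}. It cannot be made arbitrarily small if the log-rank conjecture of Lov\'asz and Saks~\cite{LSaks} holds. That conjecture bounds the logarithm of the chromatic number by a polynomial in the logarithm of the rank of the adjacency matrix. Now $\vartheta(G)\le\chi(G^c)$, and $A_{G^c}=J-(A_G+I)$ has rank at most $\rk(G)+1$. So the conjecture implies that, for some absolute $\delta>0$ and all large $N$, every $N$-vertex graph with $\vartheta(G)\ge\sqrt N$ has $\rk(G)\ge2^{(\log N)^\delta}$.

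\end{document}
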